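\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb{C}_+}

\begin{document}

\title{A sharp synaptic threshold for reliable responses in the firing rate
equations of inhibitory quadratic integrate-and-fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inhibitory population obeying the first order Wilson-Cowan equation is
reliable: whatever the input, its response forgets the initial state. Fast
inputs invalidate this equation by synchronizing spikes, even when synapses are
slow. Here we determine when reliability survives in the exact firing rate
equations of an infinite, globally coupled network of quadratic
integrate-and-fire neurons with Lorentzian heterogeneity and exponential,
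current-based inhibition. The network responds reliably to every bounded input
if and only if $\tau_d\ge J\tau_m/(\pi\Delta)$, where $\tau_d$ and $\tau_m$ are
the synaptic and membrane time constants, $J$ is the coupling and $\Delta$ the
half-width of the heterogeneity. For every smaller $\tau_d>0$, a suitable large
and rapidly varying periodic input produces a chaotic set of responses. The
threshold is four times the time constant below which a constant input can
destabilize the asynchronous state. We also bound the threshold for other
densities of currents with a finite moment of order $1/2$. The bounds coincide
for concentric mixtures of Lorentzians and differ by a factor below $1.88$ for
Gaussians.
\end{abstract}

\section{Introduction}

Firing rate models describe a neuronal population through its f-I curve and
discard the timing of spikes~\cite{WC72}. Their standard justification is that
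synapses are slow~\cite{Erm94}. Devalle, Roxin and Montbri\'o~\cite{DRM17}
examined this justification for an inhibitory population, using the exact firing
rate equations for quadratic integrate-and-fire neurons (QIF-FRE)
of~\cite{MPR15}, see also~\cite{OA08,LBS13}. They identified a spike synchrony
mechanism which generates oscillations when synapses are fast. They recovered
the Wilson-Cowan equation formally when synapses and inputs are both slow. Their
simulations then showed that fast inputs bring synchrony back, even with slow
synapses.

This leaves open what slow synapses guarantee. A fast input may simply imprint
its own timing on the spikes. Alternatively, recurrent inhibition may feed on the
evoked synchrony and sustain activity that the input does not determine. In the
first case the network is \emph{reliable}: repeated presentations of a stimulus
evoke asymptotically the same response. The term is used for spike times
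in~\cite{MS95,LSY09}, and we apply it here to population activity. Linear
stability analysis of the asynchronous state cannot decide between the two cases,
because the input can hold the network arbitrarily far from that state.

Here we show that a single, explicit synaptic time constant separates the two
cases in the QIF-FRE. At or above it, the response to every bounded input is
reliable, regardless of the size and speed of the input. Below it, some periodic
input generates a topological horseshoe. The proofs work with spike counts, and
so they also give results for heterogeneity which is not Lorentzian.

Macroscopic chaos under periodic forcing has been observed numerically in
networks of theta and QIF neurons~\cite{SLB14,MPR15}. Attraction to the
Lorentzian family of voltage distributions is studied in~\cite{OA09,PCP23}, but
it does not imply that two solutions of the coupled network approach each other.
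Global convergence theorems are known in other models with constant input: the
Kuramoto model~\cite{Die16}, pulse-coupled oscillators with monotone phase
response~\cite{MS13} and, recently, noisy leaky integrate-and-fire neurons with
instantaneous inhibition of any strength~\cite{Bha26}. We know of no earlier
necessary and sufficient condition for the QIF-FRE to be reliable under arbitrary
input. Our tools are Sturm comparison, the hyperbolic metric which is natural for
these populations~\cite{CEM17}, and superposition of Lorentzians, which is used
for model reduction in~\cite{GTSK26}.

\section{Results}

We consider infinitely many globally coupled neurons,
\begin{equation}
\tau_m\dot V_i=V_i^2+\eta_i+\Theta(t)-J\tau_mS,\qquad \tau_d\dot S=-S+R,
\label{net}
\end{equation}
with $J,\tau_m,\tau_d>0$ and $S(0)\ge0$. A neuron spikes when $V_i$ reaches
$+\infty$ and restarts from $-\infty$, and $R$ is the population firing rate. The
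currents $\eta_i$ have a probability density $g$. Throughout, an \emph{input} is
a bounded measurable function $\Theta$ on $[0,\infty)$.

Let $g$ be the centered Lorentzian of half-width $\Delta>0$, and let the initial
voltages be Lorentzian and independent of the currents. Then $R>0$ and the center
$V$ of the voltage distribution obey the QIF-FRE~\cite{MPR15,DRM17}
\begin{subequations}\label{fre}
\begin{align}
\tau_m\dot R&=\frac{\Delta}{\pi\tau_m}+2RV,\\
\tau_m\dot V&=V^2-(\pi\tau_mR)^2-J\tau_mS+\Theta(t),\\
\tau_d\dot S&=-S+R.
\end{align}
\end{subequations}
Their formal limit for slow synapses and slow inputs is the Wilson-Cowan equation
\begin{equation}
\tau_d\dot S=-S+\Phi\big(\Theta(t)-J\tau_mS\big).
\label{wc}
\end{equation}
The f-I curve $\Phi$ is increasing, so any two solutions of Eq.~\eqref{wc}
approach each other at least as fast as $e^{-t/\tau_d}$. Thus Eq.~\eqref{wc}
predicts reliability for all parameters and inputs.

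\subsection{An exact threshold for reliability}

Define
\begin{equation}
\tau_c=\frac{J\tau_m}{\pi\Delta}.
\label{tauc}
\end{equation}

\begin{theorem}\label{t1}
The following holds for Eqs.~\eqref{fre}.
\begin{enumerate}
\item[(a)] If $\tau_d\ge\tau_c$, the difference between any two solutions with
the same input tends to zero. For a periodic input, all solutions converge to one
solution with the same period. For a constant input, they converge to the fixed
point. If $\tau_d>\tau_c$, solutions with different inputs satisfy
\begin{equation}
\limsup_{t\to\infty}\Big|\log\frac{R_1}{R_2}\Big|\le
\frac{2}{\Delta(1-\tau_c/\tau_d)}\,\limsup_{t\to\infty}|\Theta_1-\Theta_2| .
\label{gain}
\end{equation}
\item[(b)] If $\tau_d<\tau_c$, there are a piecewise smooth input of some period
$T$ and disjoint compact intervals $K_0,K_1$ with the following property. For
every sequence $b_0,b_1,\dots$ of zeros and ones, some solution satisfies
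\begin{equation}
S(jT)\in K_{b_j}\qquad\text{for all }j\ge0 .
\label{itin}
\end{equation}
The period map has topological entropy at least $\log2$ on a compact, forward
invariant set. There is also a periodic input for which two open sets of initial
states give responses that do not approach each other.
\end{enumerate}
\end{theorem}

The bound~\eqref{gain} does not involve the amplitude or the time scale of the
inputs. It controls the relative error in the firing rate even during strongly
synchronous volleys.

For comparison, the fixed point of Eqs.~\eqref{fre} is linearly stable for every
constant input if and only if $\tau_d\ge\tau_c/4$, see Materials and Methods.
Time-dependent inputs therefore extend the reach of the spike synchrony mechanism
by exactly a factor of four. The parameters $J=21$, $\Delta=0.3$ and
$\tau_m=10$~ms of~\cite{DRM17} give $\tau_c\approx223$~ms. The slow synapse used
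there with periodic forcing, $\tau_d=100$~ms, lies between $\tau_c/4$ and
$\tau_c$. No constant input destabilizes the fixed point of that network, yet
some periodic input gives it chaotic responses.

\subsection{Other distributions of currents}

The factor $1/(\pi\Delta)$ in Eq.~\eqref{tauc} is the height of the Lorentzian.
To treat other densities, write
\[
L_\zeta(\eta)=\frac1\pi\,\frac{\Im\zeta}{|\eta-\zeta|^2},\qquad
\zeta\in\Cp=\{\Im\zeta>0\},
\]
and set
\begin{equation}
\|g\|_*=\inf\Big\{\int\frac{|\nu|(d\zeta)}{\pi\Im\zeta}\;:\;
g=\int L_\zeta\,\nu(d\zeta)\Big\}.
\label{norm}
\end{equation}
The infimum is over finite real signed measures $\nu$ on $\Cp$, and is infinite
if there are none. This is an atomic norm of the kind used in~\cite{CR80}.
Clearly $\|g\|_\infty\le\|g\|_*$.

\begin{theorem}\label{t2}
Let $\int g(\eta)\sqrt{|\eta|}\,d\eta<\infty$, and consider the infinite
network~\eqref{net}.
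\begin{enumerate}
\item[(a)] If $\tau_d\ge J\tau_m\|g\|_*$, then $S_1-S_2\to0$ for any two solutions
with the same input. Their initial states may be any joint densities of current
and voltage with marginal $g$. Their mean spike counts in windows of any fixed
length also approach each other.
\item[(b)] If $\tau_d<J\tau_m\|g\|_\infty$, there are a piecewise smooth periodic
input and disjoint compact intervals $K_0,K_1$ for which every
itinerary~\eqref{itin} occurs. The corresponding solutions can be chosen to
differ initially only in $S(0)$.
\end{enumerate}
\end{theorem}

The two conditions are complementary whenever $g$ is a mixture of Lorentzians
with a common center, since then $\|g\|_*=\|g\|_\infty$. For Gaussian
heterogeneity $\|g\|_*<1.88\,\|g\|_\infty$. The norm is finite for every density
with $g''\in L^1$. For such heterogeneity, one finite synaptic time constant
guarantees reliability for all inputs.

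\subsection{The mechanism behind the threshold}

Suppose that one copy of the network receives more inhibition than another
during some interval. It can then fire more spikes than the other only by using a
lead which its voltages had at the start of the interval. Heterogeneity limits
this lead. If the total currents in the two copies have differed by at most
$\epsilon$ for a long time, the lead is worth at most $\epsilon\|g\|_*$ spikes
per neuron. Each spike per neuron raises the inhibitory current by
$J\tau_m/\tau_d$. The gain around the loop is therefore at most
$J\tau_m\|g\|_*/\tau_d$.

Conversely, a fast input can convert a difference $\epsilon$ in inhibition into
a difference of about $\epsilon\,g(\eta_0)$ spikes per neuron, for any chosen
$\eta_0$. The input gathers the neurons into a tight cluster whose position
records the present inhibition. It preserves the record by driving the cluster at
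a high rate while the synapse forgets. It then interrupts one volley, and the
record decides which fraction of the neurons fires. For the Lorentzian, the gain
obtained in this way comes arbitrarily close to the upper bound.

\section{Discussion}

Slow synapses do not prevent an input from synchronizing the neurons. What they
prevent, in the QIF-FRE, is that recurrent inhibition uses this synchrony to
retain information about the initial state. This holds for every input precisely
when $\tau_d\ge\tau_c$. Below $\tau_c$, no model which always forgets its initial
state can reproduce all responses of the network. This applies to
Eq.~\eqref{wc} with any increasing f-I curve, even one adapted to the input.

The unreliable responses differ in the fraction of neurons that take part in
particular volleys. The proof of Theorem~\ref{t2}(a) also shows that two
responses to one input always satisfy $\limsup|S_1-S_2|\le1/\tau_d$. The
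synaptic variables thus differ by at most the effect of one spike per neuron,
which is below the resolution of a rate description.

The results have several limitations. They concern infinite, noiseless networks
of QIF neurons, and current-based synapses without delay or rise time. The inputs
constructed in part (b) of the theorems are large and finely timed. They show
that the threshold cannot be lowered, but physiological inputs may be followed
reliably at smaller $\tau_d$. We do not show that the chaotic set attracts. We
also leave open the exact threshold for Gaussian heterogeneity, and whether the
fixed point attracts globally under constant input when
$\tau_c/4\le\tau_d<\tau_c$.

\section{Materials and Methods}

We measure time in units of $\tau_m$ and write $\tau=\tau_d/\tau_m$. A neuron
obeys $\dot V=V^2+\eta+I(t)$, with common current $I=\Theta-JS$. Let $N(t_0,t)$
be the mean number of spikes per neuron in $(t_0,t]$, averaged over the initial
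density of $(\eta,V)$. A solution of the infinite network is a locally bounded
measurable function $S$ such that
\begin{equation}
\tau\big[S(t)-S(t_0)\big]=N(t_0,t)-\int_{t_0}^tS\,dt' .
\label{syn}
\end{equation}

\subsection{Populations with a prescribed current}

The substitution $V=-\dot x/x$ gives
\begin{equation}
\ddot x+(\eta+I(t))\,x=0,
\label{lin}
\end{equation}
and the spikes are the zeros of $x$. Sturm's separation and comparison
theorems~\cite{Har82} give three properties of the spike count of one neuron in
$(t_0,t]$.
\begin{itemize}
\item[(S1)] It is a nondecreasing function of $V(t_0)\in[-\infty,\infty)$ and
takes at most two consecutive values.
\item[(S2)] It does not decrease when $I$ is raised on $(t_0,t)$.
\item[(S3)] If $A_-\le\eta+I\le A_+$, it lies between
$(t-t_0)\sqrt{\max(A_-,0)}/\pi-1$ and $(t-t_0)\sqrt{\max(A_+,0)}/\pi+1$.
\end{itemize}
Equation~\eqref{syn} gives $S\ge0$, so $I\le\sup\Theta$. By (S3) and the moment
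condition, $N(t,t+1)$ is bounded. Hence $S$ and $I$ are bounded. For given $\eta$
and $t$, at most one initial voltage produces a spike at time $t$, so $S$ is
continuous.

\subsubsection{Lorentzian populations}

We use the following form of the reduction of~\cite{MPR15}. Let the initial
density be $L_\zeta(\eta)L_{w_0}(V)$, and let
\begin{equation}
\dot w=w^2+\zeta+I(t),\qquad w(0)=w_0 .
\label{ric}
\end{equation}
Then
\begin{equation}
V(t)\text{ has density }L_{w(t)},\qquad
N(t_0,t)=\frac1\pi\int_{t_0}^t\Im w\,dt' .
\label{lor}
\end{equation}
The choice $\zeta=i\Delta$ and $w=V+i\pi R$ gives Eqs.~\eqref{fre}.

For completeness we recall why~\eqref{lor} holds. Solve Eq.~\eqref{lin} with
$\eta=\zeta$, $\Im\zeta\ge0$, $x(0)=1$ and $\dot x(0)=-w_0$. Then
\begin{equation}
\frac{d}{dt}\Im(-\dot x\bar x)=\Im\zeta\,|x|^2 .
\label{flux}
\end{equation}
So $x$ never vanishes, $w=-\dot x/x$ stays in $\Cp$, and $x=|x|e^{-i\psi}$ with
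$\psi=\int_0^t\Im w$. For real $\zeta$, consider the real solutions
$|x|\cos(\alpha-\psi)$ with $\alpha$ uniform on the circle. Their voltages
$\Re w-\Im w\tan(\alpha-\psi)$ have density $L_w$, and their mean number of zeros
in $(0,t]$ is $\psi/\pi$. It remains to average over $\eta$. The distribution
function of $L_w$ is $\arg(w-V)/\pi$. This is bounded and harmonic in $\zeta$, so
it equals its Poisson integral. The function $\psi$ is positive and harmonic in
$\zeta$, and continuous up to the real axis. It equals its Poisson integral plus
$\beta\Im\zeta$, with $\beta\ge0$. If $\beta>0$, then
$-\log x\sim\beta\zeta$ along $\arg\zeta=3\pi/4$, contrary to the bound
$|x|\le Ce^{C\sqrt{|\zeta|}}$. This proves~\eqref{lor}.

\begin{lemma}\label{lcomp}
Fix $\zeta\in\Cp$ and $M,h>0$. There is a compact subset of $\Cp$ which contains
$w(t)$ for all $t\ge h$, all $w_0\in\Cp$ and all currents with $|I|\le M$.
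\end{lemma}

\begin{proof}
Normalize $|x|^2+|\dot x|^2=1$ at time $t-h$. On $[t-h,t]$, the functions $x$,
$\dot x$ and $\ddot x$ are bounded by a constant $C$. A function with bounded
second derivative which is small in $L^2$ is small in $C^1$. Hence
$\int_{t-h}^t|x|^2$ has a positive lower bound. By~\eqref{flux},
$\Im(-\dot x\bar x)\ge c>0$ at time $t$. This gives $\Im w\ge c/C^2$ and
$|w|\le C^2/c$.
\end{proof}

For $w_1,w_2\in\Cp$ with imaginary parts $y_1,y_2$, put
\[
D=\frac{|w_1-w_2|}{\sqrt{y_1y_2}} .
\]
If $\varrho$ is their distance in the hyperbolic metric $|dw|/\Im w$, then
$D=2\sinh(\varrho/2)\ge\varrho$. For real $V$, the functions $\log\Im w$ and
$\arg(w-V)$ have Euclidean gradients of size at most $1/\Im w$. Therefore
\begin{equation}
\Big|\log\frac{y_1}{y_2}\Big|\le D,\qquad
\sup_V\Big|\int_{-\infty}^V(L_{w_1}-L_{w_2})\Big|\le\frac D\pi .
\label{hyp}
\end{equation}

\begin{lemma}\label{lcon}
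Let $w_1,w_2$ solve Eq.~\eqref{ric} with the same $\zeta\in\Cp$ and bounded
currents $I_1,I_2$. Then $\limsup D\le\limsup|I_1-I_2|/\Im\zeta$.
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}(w_1-w_2)=(w_1+w_2)(w_1-w_2)+I_1-I_2$ and
$\dot y_k=\Im\zeta+2y_k\Re w_k$. The real parts of $w_k$ cancel in $\dot D$, and
almost everywhere
\[
\dot D\le\frac{|I_1-I_2|}{\sqrt{y_1y_2}}
-\frac{\Im\zeta}{2}\Big(\frac1{y_1}+\frac1{y_2}\Big)D
\le\frac{|I_1-I_2|-D\Im\zeta}{\sqrt{y_1y_2}} .
\]
The claim follows because $y_1y_2$ is bounded, by Lemma~\ref{lcomp}.
\end{proof}

\subsubsection{The lead stored in the voltages}

Take two populations with the same $g$, arbitrary initial densities, and bounded
currents $I_1,I_2$. At time $t_0$, replace both currents by one common bounded
current. Let $d(t_0)$ be the supremum of the absolute difference between the two
resulting counts $N(t_0,t)$, over all $t\ge t_0$ and all such continuations.

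\begin{lemma}\label{llead}
We have $d\le1$. If $\|g\|_*<\infty$, then
$\limsup d\le\|g\|_*\limsup|I_1-I_2|$.
\end{lemma}

\begin{proof}
By (S1), the difference of the mean counts at each fixed $\eta$ is at most one.
This proves the first claim. We prove the second in three steps.

First let both initial densities be products of Lorentzians, with $g=L_\zeta$.
By~\eqref{lor}, the counts after $t_0$ depend on the past only through
$w_k(t_0)$. They are thus the counts of fresh populations started at $t_0$ with
densities $L_\zeta(\eta)L_{w_k(t_0)}(V)$. For each $\eta$, (S1) says that the
count is a constant plus the indicator of a half-line of voltages.
By~\eqref{hyp},
\begin{equation}
d(t_0)\le\min\{1,D_\zeta(t_0)/\pi\},
\label{dD}
\end{equation}
where the subscript records the dependence on $\zeta$.

Next let both initial densities be $g(\eta)L_i(V)$, with
$g=\int L_\zeta\,\nu(d\zeta)$. The difference of counts is the integral against
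$g$ of a bounded function of $\eta$. Fubini's theorem and~\eqref{dD} give
\[
d(t_0)\le\int\min\{1,D_\zeta(t_0)/\pi\}\,|\nu|(d\zeta).
\]
The claim follows from Lemma~\ref{lcon} and the reverse Fatou lemma, after taking
the infimum over $\nu$.

Finally, we show that replacing an initial density by $gL_i$ has no effect on
$\limsup d$. Fix the current $I_k$ before $t_0$. Let $n(\eta,V)$ be the count in
$(t_0,t]$ as a function of the state at time zero. For $f\in L^1(\mathbb R^2)$
with $\int f\,dV=0$, put $\Lambda_f(t_0)=\sup|\iint fn|$, with the supremum taken
as in the definition of $d$. By (S1), $\Lambda_f\le\|f\|_1$. By~\eqref{dD} and
Lemma~\ref{lcon}, $\Lambda_f(t_0)\to0$ when
$f=L_\zeta(\eta)[L_{w_0}(V)-L_i(V)]$. Products of Lorentzians span a dense
subspace of $L^1$, since they contain all translates of an approximate identity.
Applying the bounded projection $f\mapsto f-L_i(V)\int f\,dV$ shows that these
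special $f$ span a dense subspace of those with $\int f\,dV=0$. Hence
$\Lambda_f(t_0)\to0$ for all such $f$, as required.
\end{proof}

We also need that, if $\|g\|_*<\infty$ and $I$ is bounded, then
\begin{equation}
\lim_{h\to0}\ \limsup_{t\to\infty}N(t,t+h)=0 .
\label{uc}
\end{equation}
By Lemma~\ref{llead} with $I_1=I_2$, it suffices to take the initial density
$gL_i$. For $h\le1\le t$, let $n(\eta)$ be the mean count in $(t,t+h]$ at fixed
$\eta$. Then $n\le C(1+\sqrt{|\eta|})$ by (S3), and $\int L_in\le Ch$
by~\eqref{lor} and Lemma~\ref{lcomp}. For every $K$,
\[
\int gn\le CKh+C\int_{\{g>KL_i\}}g\,(1+\sqrt{|\eta|}).
\]
Letting $h\to0$ and then $K\to\infty$ proves~\eqref{uc}.

\subsection{Reliability: proof of Theorem~\ref{t2}(a)}

We allow two different inputs, and put
\[
e=J(S_1-S_2),\quad E=\limsup|e|,\quad p=\limsup|\Theta_1-\Theta_2|,\quad
m=J\|g\|_*/\tau\le1 .
\]
Suppose that $E>p$. By symmetry we may assume $E=\limsup e$. Put $q_1=(E+p)/2$
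and fix $q\in(p,q_1)$.

On any sufficiently late interval $[t_0,t]$ on which $e\ge q$, we have
$I_1\le I_2$. By (S2), the count of the first population does not decrease if it
receives $I_2$ from time $t_0$ on. Hence $N_1(t_0,t)-N_2(t_0,t)\le d(t_0)$, and
Eq.~\eqref{syn} gives
\begin{equation}
\tau\big[e(t)-e(t_0)\big]+\int_{t_0}^te\,dt'\le J\,d(t_0).
\label{key}
\end{equation}
Since $e$ is bounded and $d\le1$, such intervals have bounded length.

Choose times $t\to\infty$ with $e(t)\to E$, and let $t_0$ be the last earlier
time at which $e=q$. Then $t_0\to\infty$. By~\eqref{syn} and~\eqref{uc}, there is
an $h>0$, independent of $q$, such that eventually $e\ge q_1$ on $[t-h,t]$. Also
$\limsup|I_1-I_2|\le E+p$. We apply Lemma~\ref{llead} to~\eqref{key} and then let
$q\downarrow p$:
\[
E-p+\frac{hq_1}{\tau}\le m\,(E+p).
\]
For $p=0$ this contradicts $m\le1$, so $E=0$. The statement about spike counts
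follows from Eq.~\eqref{syn}. This proves Theorem~\ref{t2}(a).

For $m<1$ and any $p$, we have also shown that $E\le p(1+m)/(1-m)$, and hence
\begin{equation}
\limsup|I_1-I_2|\le\frac{2p}{1-m}.
\label{iss}
\end{equation}
For arbitrary $\tau$ and $p=0$, using only $d\le1$ in~\eqref{key} gives
$E\le J/\tau$. This is the bound quoted in the Discussion.

\subsection{Chaos: proof of Theorem~\ref{t2}(b)}

In this section the initial density is $g(\eta)L_{w_0}(V)$. We write $G$ for the
distribution function of $g$, and $\mu=J/\tau$. The hypothesis is
$\mu\|g\|_\infty>1$.

\subsubsection{Dependence on the initial inhibition}

Solutions exist, are unique, and depend continuously on $S(0)$. To see this, fix
$\eta$ and $t$, and let $x$ be a nonzero real solution of Eq.~\eqref{lin} with
$x(t)=0$. The count in $(0,t]$ jumps at the initial voltage
$V_c=-\dot x(0)/x(0)$. A variation $\delta I$ of the current changes $V_c$ by
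$-\int_0^t\delta I\,x^2/x(0)^2$. It therefore changes the mean count by
\[
\frac{\Im w_0}{\pi\,|\dot x(0)+w_0x(0)|^2}\int_0^t\delta I\,x^2\,dt' .
\]
For $|I|\le M$ and bounded $t$, we have $x^2\le C[x(0)^2+\dot x(0)^2]$ on $[0,t]$,
uniformly in $\eta$. Indeed, for $\eta\le-M$ the function $|x|$ is convex and
vanishes at $t$. For $\eta\ge1$ the logarithmic derivative of
$x^2+\dot x^2/\eta$ is at most $M$. For the remaining $\eta$, Gronwall's
inequality applies. Consequently
$|N_1(0,t)-N_2(0,t)|\le C\int_0^t|I_1-I_2|$. The claim follows by Picard iteration
in Eq.~\eqref{syn}, using the a priori bound on $S$.

\subsubsection{An input which stores and releases the inhibition}

Fix $\eta_0\in\mathbb R$ and $H>0$. Let $Y$ be large and put
$n=\lfloor HY/\pi\rfloor$. A \emph{step} consists of five stages with input
\begin{equation}
\Theta(t)=\pm Y^2-\eta_0+JS_{\rm ref}(t),
\label{step}
\end{equation}
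where the signs and durations are as follows.
\begin{center}
\begin{tabular}{lccccc}
stage & 1 (rest) & 2 (lift) & 3 (amplify) & 4 (hold) & 5 (cut)\\ \hline
sign & $-$ & $+$ & $-$ & $+$ & $-$\\
duration & $Y^{-1/2}$ & $\pi/(2Y)$ & $3\log Y/(4Y)$ & $\pi n/Y$ & $Y^{-1/2}$
\end{tabular}
\end{center}
The function $S_{\rm ref}$ is fixed in advance. It is a right-continuous solution
of Eq.~\eqref{syn} with a prescribed count $N_{\rm ref}$. Measured from the start
of the step, this count is zero in stages 1--3. It equals
$\lfloor Yt/\pi+3/4\rfloor$ at time $t$ after the start of stage 4. It then stays
equal to $n$ until the end of stage 5, where it jumps by $1-G(\eta_0)$.

Put $\sigma=J(S-S_{\rm ref})$, and let $\epsilon$ be the fraction of neurons with
$V>0$. Subscripts ``in'' and ``out'' denote values at the start and the end of
the step.

\begin{lemma}\label{lstep}
Fix $r>0$ and suppose that $|\sigma_{\rm in}|\le r$. The following limits are
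uniform in $\sigma_{\rm in}$, in $w_0$ and in the input before the step.
\begin{enumerate}
\item[(i)] As $Y\to\infty$, we have $\epsilon_{\rm out}\to0$.
\item[(ii)] As $Y\to\infty$ and $\epsilon_{\rm in}\to0$, we have
$\sigma_{\rm out}-f(\sigma_{\rm in})\to0$, where
\begin{equation}
f(\sigma)=\lambda\sigma-\mu\big[G(\eta_0+\sigma)-G(\eta_0)\big],\qquad
\lambda=e^{-H/\tau}.
\label{map}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Measure time and counts from the start of the step, and put $Q=N-N_{\rm ref}$.
Equation~\eqref{syn} gives
\begin{equation}
\sigma(t)=e^{-t/\tau}\sigma_{\rm in}+\mu Q(t)
-\frac\mu\tau\int_0^te^{-(t-t')/\tau}Q(t')\,dt' .
\label{sig}
\end{equation}
A neuron receives the total current $\pm Y^2+a(t)$, with
$a=\eta-\eta_0-\sigma$.

\emph{A bound on $\sigma$.} Let $\Sigma$ be the supremum of $|\sigma|$ over the
step. For $A\ge0$ we have $|\sqrt{\max(Y^2\pm A,0)}-Y|\le\sqrt A$. Applying (S3)
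in each stage, the count of any neuron differs from $N_{\rm ref}$ by at most
$C(1+\sqrt{|\eta|+\Sigma})$, with $C$ independent of $Y$. Then~\eqref{sig} gives
$\Sigma\le C'(1+\sqrt\Sigma)$, so $\Sigma$ is bounded independently of $Y$. The
count differences are thus dominated by a multiple of $1+\sqrt{|\eta|}$, which is
integrable against $g$. In particular, a vanishing fraction of the neurons makes
a vanishing contribution to $Q$.

\emph{Phases.} Put $V=-Y\cot\phi$, so that spikes occur at $\phi\in\pi\mathbb Z$.
Then
\begin{equation}
\dot\phi=Y+\frac aY\sin^2\phi\quad(\text{sign }+),\qquad
\dot\phi=Y\cos2\phi+\frac aY\sin^2\phi\quad(\text{sign }-).
\label{phase}
\end{equation}
For the negative sign and $a=0$, there is a resting point at $\pi/4$ and a
threshold at $3\pi/4$, modulo $\pi$. Fix $K$ and consider neurons with
$|\eta|\le K$. At distances greater than $C_KY^{-2}$ from these two points, the
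term $Y\cos2\phi$ is at least twice as large in modulus as the term containing
$a$. A neuron which starts that far from threshold therefore moves away from it.
It comes within $C_KY^{-2}$ of rest in a time $O(Y^{-1}\log Y)$ and stays there.

\emph{Proof of (i).} By the last remark, a neuron with $|\eta|\le K$ can end
stage 5 with $V>0$ only if it starts that stage with $|V-Y|\le C_K'/Y$. To bound
the mass of such neurons, apply the same common current, from the initial time
on, to a test population with initial density $L_i(\eta)L_{w_0}(V)$. Its voltages
have density $L_w$, with $w=-\dot x/x$.

During stage 4, $\ddot x+(Y^2+q)x=0$, where $q=i-\eta_0-\sigma$ is bounded. The
logarithmic derivative of $Y^2|x|^2+|\dot x|^2$ has modulus at most $|q|/Y$. We
can therefore normalize this quantity to be $1+O(1/Y)$ throughout the stage.
Integrating
\[
\frac{d}{dt}\Re(\dot x\bar x)=|\dot x|^2-(Y^2+\Re q)|x|^2
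\]
over the stage gives $Y^2\int|x|^2=H/2+O(1/Y)$. By~\eqref{flux}, at the end of
the stage
\[
\Im w\ge|x|^{-2}\int|x|^2\ge H/3
\]
for large $Y$. The voltage density of the test population is then at most
$3/(\pi H)$, so its mass in the window $|V-Y|\le C_K'/Y$ is $O(1/Y)$. Since $K$
is arbitrary, the test mass which ends the step with $V>0$ tends to zero. The
actual population has the integrable density $g/L_i$ relative to the test
population. This density depends only on $\eta$, and (i) follows.

\emph{Proof of (ii).} It suffices to argue along sequences with
$\sigma_{\rm in}\to\sigma_0$. Consider neurons with $|\eta|\le K$ which start with
$V\le0$, that is, with $\phi\in[0,\pi/2]$. The fraction of other neurons vanishes
when we take the limit in (ii) and then let $K\to\infty$.

Let $z$ be the difference between $\phi$ and the solution of
Eqs.~\eqref{phase} with $a=0$ which starts at $\pi/4$. That solution stays at rest
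in stage 1, moves to $3\pi/4$ in stage 2, and stays there in stage 3. In these
three stages, respectively,
\[
\dot z=-Y\sin2z+\frac aY\sin^2\phi,\qquad
\dot z=\frac aY\sin^2\phi,\qquad
\dot z=Y\sin2z+\frac aY\sin^2\phi .
\]
Hence $z=O(Y^{-2})$ at the end of stage 1 and throughout stage 2. At time $t$
after the start of stage 3,
\[
|z|\le CY^{-2}e^{2Yt}\le CY^{-1/2}.
\]
These neurons therefore do not fire in stages 1--3. By~\eqref{sig},
$\sigma\to\sigma_0$ uniformly over these stages, and so
$a\to a_0=\eta-\eta_0-\sigma_0$ there.

Variation of constants now gives $Y^2z\to a_0/4$ at the end of stage 1. Stage 2
adds $a_0\int_{\pi/4}^{3\pi/4}\sin^2\phi\,d\phi=a_0(\pi/4+1/2)$ to this limit. In
stage 3, the forcing adds $a_0/4+o(1)$ to $Y^2e^{-2Yt}z$, while the cubic
remainder of the sine adds $O(1/Y)$. At the end of stage 3, where
$e^{2Yt}=Y^{3/2}$, we obtain
\begin{equation}
Y^{1/2}z\to(1+\pi/4)\,a_0 .
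\label{record}
\end{equation}

In stage 4, $z$ changes by only $O(1/Y)$, so~\eqref{record} still holds at its
end. The count of each of these neurons agrees with $N_{\rm ref}$ during the
stage, except on a set of times of measure $O(Y^{-1/2})$. For $a_0\ne0$, the
neuron enters stage 5 at a distance of order $Y^{-1/2}$ from threshold. It fires
exactly once in that stage if $a_0>0$, and not at all if $a_0<0$.

By dominated convergence, the integral of $|Q|$ over the step tends to zero, and
\[
Q_{\rm out}\to[1-G(\eta_0+\sigma_0)]-[1-G(\eta_0)] .
\]
The duration of the step tends to $H$. Substitution in~\eqref{sig} proves (ii).
\end{proof}

\subsubsection{Stretching and folding}

Lemma~\ref{lstep} provides the maps~\eqref{map} for all $\eta_0\in\mathbb R$ and
$\lambda\in(0,1)$. We choose two of them.

For the first, pick $\eta_1$ at which $G$ is differentiable and
$\mu G'(\eta_1)>1$. There are $k>1$ and $r\in(0,\mu)$ such that
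\[
\mu\,\frac{G(\eta_1+\sigma)-G(\eta_1)}{\sigma}\ge k\qquad
\text{for }0<|\sigma|\le r .
\]
Choose $\lambda_1\in(0,1/2)$ with $2\mu\lambda_1<(k-1)r$, and call the resulting
map $f_1$. It sends $[-2\mu,2\mu]$ into its interior and reverses signs there.
For $|\sigma|\le r$ it multiplies the modulus by at least $k-\lambda_1>1$. By
monotonicity of $G$,
\begin{equation}
r<kr-2\mu\lambda_1\le|f_1(\sigma)|<2\mu\qquad\text{for }r\le|\sigma|\le2\mu .
\label{trap}
\end{equation}
Thus the iterates of every nonzero point of $[-2\mu,2\mu]$ eventually have modulus
greater than $r$.

For the second map, choose $\lambda_2\in(0,1)$ such that
$u(\eta)=\lambda_2\eta-\mu G(\eta)$ is constant on no interval. This excludes only
countably many values. We have $u'(\eta_1)<0$ and $u(+\infty)=+\infty$, so $u$
attains its minimum over $[\eta_1,\infty)$ at an interior point $\eta_*$. There
are points $\eta_-<\eta_*<\eta_+$, at distance less than $r/4$ from $\eta_*$, with
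$u(\eta_\pm)>u(\eta_*)$. Choose $\eta_2\in(\eta_*,\eta_+)$ with
$u(\eta_*)<u(\eta_2)<\min u(\eta_\pm)$. The map
\[
f_2(\sigma)=u(\eta_2+\sigma)-u(\eta_2)
\]
has the form~\eqref{map}. By continuity, there are
$\sigma_1<\sigma_2<\sigma_3<\sigma_4$ in $(-r/2,r/2)$ at which its signs are
$+,-,-,+$. These four values have modulus less than $2\mu$. For a sufficiently
large integer $\ell$, the composition $F=f_1^{2\ell}\circ f_2$ therefore satisfies
\begin{equation}
F(\sigma_1),F(\sigma_4)>r,\qquad F(\sigma_2),F(\sigma_3)<-r .
\label{cover}
\end{equation}

Concatenate the corresponding $2\ell+1$ steps into a block of duration $T$, and
repeat the block periodically. Take for $S_{\rm ref}$ the unique periodic solution
of its linear equation. The input~\eqref{step} is then periodic, bounded and
piecewise smooth. By Lemma~\ref{lstep}, we can choose $\epsilon_0>0$ and then a
large $Y$ with the following property. Every block which starts with
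$|\sigma|\le r$ and $\epsilon<\epsilon_0$ ends with $\epsilon<\epsilon_0$, and with
$\sigma$ within $r/4$ of the value given by $F$.

Take $w_0=-Y+i$, so that $\epsilon<\epsilon_0$ initially when $Y$ is large. Since
$S_{\rm ref}(0)\to\infty$ with $Y$, all values $|\sigma(0)|\le r$ correspond to
$S(0)>0$. Put $B_0=[\sigma_1,\sigma_2]$ and $B_1=[\sigma_3,\sigma_4]$.

We finish with the usual crossing argument for horseshoes~\cite{KY01}. Given a
sequence $(b_j)$, we construct nested compact intervals $U_j$ of initial values
$\sigma(0)$, such that $\sigma(jT)$ maps $U_j$ onto $B_{b_j}$. Start with
$U_0=B_{b_0}$. On $U_j$ the condition $\epsilon<\epsilon_0$ holds at time $jT$, by
induction. Take two points of $U_j$ at which $\sigma(jT)$ equals the two endpoints
of $B_{b_j}$. By~\eqref{cover}, their values of $\sigma((j+1)T)$ lie on opposite
sides of $[-r/2,r/2]$. By continuity, some subinterval $U_{j+1}$ is mapped onto
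$B_{b_{j+1}}$. Any point of $\bigcap_jU_j$ realizes~\eqref{itin}, with
$K_b=S_{\rm ref}(0)+B_b/J$. This proves Theorem~\ref{t2}(b).

\subsection{The QIF-FRE: proof of Theorem~\ref{t1}}

Solutions of Eqs.~\eqref{fre} are the network solutions with initial densities
$L_{i\Delta}(\eta)L_{w_0}(V)$. Here $\|g\|_*=\|g\|_\infty=1/(\pi\Delta)$.

If $\tau_d\ge\tau_c$, Theorem~\ref{t2}(a) gives $I_1-I_2\to0$.
Lemmas~\ref{lcomp} and~\ref{lcon} then give $w_1-w_2\to0$.
Inequality~\eqref{gain} follows from~\eqref{iss}, Lemma~\ref{lcon}
and~\eqref{hyp}.

For an input of period $T$, Eq.~\eqref{syn} and (S3) give
$S(T)\le e^{-T/\tau}S(0)+C$. For large $\bar S$, Lemma~\ref{lcomp} shows that the
period map sends the convex set $\Cp\times[0,\bar S]$ into a compact subset of
itself. Brouwer's theorem gives a $T$-periodic solution, and all other solutions
approach it. For a constant input there is a fixed point~\cite{DRM17}, and all
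solutions approach that. This proves (a).

If $\tau_d<\tau_c$, Theorem~\ref{t2}(b) gives the itineraries. Take the closure
of the union of the corresponding forward orbits of the period map. It is forward
invariant, and it is compact by Lemma~\ref{lcomp}. On this set, the itinerary is a
continuous semiconjugacy onto the full shift on two symbols, which gives the
entropy bound.

Finally, repeat only the step for $f_1$. By~\eqref{trap} and Lemma~\ref{lstep},
for suitable $\epsilon_0$ and large $Y$, the period map sends each of the two open
sets
\[
\{\epsilon<\epsilon_0,\ r<\sigma<2\mu\},\qquad
\{\epsilon<\epsilon_0,\ -2\mu<\sigma<-r\}
\]
into the other. Solutions which start in different sets differ in $S$ by more
than $2r/J$ after every period. This proves (b).

\subsection{Calculation of the constants}

\subsubsection{Constant inputs}

Let $y=\pi R_*$ at the fixed point. The characteristic equation of~\cite{DRM17}
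reads
\[
(1+\tau z)\big[(z+\Delta/y)^2+4y^2\big]+2Jy/\pi=0 .
\]
By the Routh-Hurwitz criterion, all its roots have negative real part exactly when
\[
\frac{J}{\pi\Delta\tau}<4+\Big(\frac1{\tau y}+\frac{\Delta}{y^2}\Big)^2 .
\]
As the constant input ranges over $\mathbb R$, the value of $y$ ranges over
$(0,\infty)$. The inequality holds for all $y$ if and only if
$\tau_d\ge\tau_c/4$.

\subsubsection{Gaussian and smooth heterogeneity}

By translation and scaling, it suffices to treat the standard Gaussian. Write
$g=c*L_i$, where $c$ has Fourier transform $\hat c(\xi)=e^{|\xi|-\xi^2/2}$. The
Cauchy-Schwarz inequality and Plancherel's theorem give the Carlson-Beurling bound
\[
\|c\|_1^2\le\|\hat c\|_2\|\hat c\,'\|_2=2e\sqrt{A(A-e^{-1})/2}<5.53,\qquad
A=\int_{-1}^\infty e^{-s^2}ds=1.6330\ldots
\]
Hence $\|g\|_*\le\|c\|_1/\pi<0.749<1.88\,\|g\|_\infty$.

If $g''\in L^1$, take a smooth dyadic decomposition $g=\sum_{j\ge0}g_j$ in
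frequency. Then $\|g_j\|_1\le C4^{-j}$, and $\hat g_j$ is supported in
$|\xi|\le2^{j+1}$. Define $c_j$ by $\hat c_j=e^{2^{-j}|\xi|}\hat g_j$, so that
$g_j=c_j*L_{i2^{-j}}$. A smooth compact cutoff of $e^{|\xi|}$ has an integrable
inverse Fourier transform, by the same bound. Therefore
$\|c_j\|_1\le C\|g_j\|_1$, and $\|g\|_*\le C\sum_j2^j4^{-j}<\infty$.

\begin{thebibliography}{99}

\bibitem{WC72}
Wilson HR, Cowan JD. Excitatory and inhibitory interactions in localized
populations of model neurons. Biophys J. 1972;12:1--24.

\bibitem{Erm94}
Ermentrout B. Reduction of conductance-based models with slow synapses to neural
nets. Neural Comput. 1994;6:679--695.

\bibitem{DRM17}
Devalle F, Roxin A, Montbri\'o E. Firing rate equations require a spike synchrony
mechanism to correctly describe fast oscillations in inhibitory networks.
PLoS Comput Biol. 2017;13:e1005881. arXiv:1705.09205.

\bibitem{MPR15}
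Montbri\'o E, Paz\'o D, Roxin A. Macroscopic description for networks of spiking
neurons. Phys Rev X. 2015;5:021028.

\bibitem{OA08}
Ott E, Antonsen TM. Low dimensional behavior of large systems of globally coupled
oscillators. Chaos. 2008;18:037113.

\bibitem{LBS13}
Luke TB, Barreto E, So P. Complete classification of the macroscopic behavior of
a heterogeneous network of theta neurons. Neural Comput. 2013;25:3207--3234.

\bibitem{MS95}
Mainen ZF, Sejnowski TJ. Reliability of spike timing in neocortical neurons.
Science. 1995;268:1503--1506.

\bibitem{LSY09}
Lin KK, Shea-Brown E, Young LS. Reliability of coupled oscillators.
J Nonlinear Sci. 2009;19:497--545.

\bibitem{SLB14}
So P, Luke TB, Barreto E. Networks of theta neurons with time-varying
excitability: macroscopic chaos, multistability, and final-state uncertainty.
Physica D. 2014;267:16--26.

\bibitem{OA09}
Ott E, Antonsen TM. Long time evolution of phase oscillator systems.
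Chaos. 2009;19:023117.

\bibitem{PCP23}
Pietras B, Cestnik R, Pikovsky A. Exact finite-dimensional description for
networks of globally coupled spiking neurons. Phys Rev E. 2023;107:024315.
arXiv:2209.00922.

\bibitem{Die16}
Dietert H. Stability and bifurcation for the Kuramoto model.
J Math Pures Appl. 2016;105:451--489.

\bibitem{MS13}
Mauroy A, Sepulchre R. Global analysis of a continuum model for monotone
pulse-coupled oscillators. IEEE Trans Automat Control. 2013;58:1154--1166.
arXiv:1102.4511.

\bibitem{Bha26}
Bhattacharya D. Global contraction and relaxation in inhibitory noisy
integrate-and-fire networks. 2026. arXiv:2612.15302.

\bibitem{CEM17}
Chen B, Engelbrecht JR, Mirollo R. Hyperbolic geometry of Kuramoto oscillator
networks. J Phys A. 2017;50:355101. arXiv:1707.00713.

\bibitem{GTSK26}
Gast R, Takasu S, Schmidt H, Kennedy A. A multi-ensemble mean-field reduction
method for networks of globally coupled phase oscillators with arbitrary
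parameter distributions. 2026. arXiv:2607.09516.

\bibitem{CR80}
Coifman RR, Rochberg R. Representation theorems for holomorphic and harmonic
functions in $L^p$. Ast\'erisque. 1980;77:11--66.

\bibitem{Har82}
Hartman P. Ordinary Differential Equations. 2nd ed. Birkh\"auser; 1982.
Chapter XI.

\bibitem{KY01}
Kennedy J, Yorke JA. Topological horseshoes.
Trans Amer Math Soc. 2001;353:2513--2530.

\end{thebibliography}

\end{document}
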